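# BEST APPROXIMATIONS AND BEST ESTIMATES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Data with independent errors from a known symmetric density are fitted from a subspace of $\mathbf R^n$ by best approximation. The norm may depend on the density and on $n$, but not on the subspace. We ask when it can be chosen so that, for every $n$, every subspace and every linear functional, the 95% error bound of the fit is within a constant factor of the minimax bound. This is possible if and only if the variance and the Fisher information are both finite. Least squares then has the property, and all norms that have it are uniformly equivalent to multiples of the Euclidean norm. For Cauchy errors, the smallest worst-case factor over all norms has exact order $\sqrt n$, and least squares attains this order. For uniform errors, every norm loses a power of $n$.

Let $K$ be a subspace of $\mathbf R^n$ and suppose that we observe $z=x+\varepsilon$, where $x\in K$ is unknown and the errors $\varepsilon_i$ are independent with a known density $\rho$. A natural estimate of $x$ is a Best Approximation (BA), that is, a vector $x^*\in K$ minimizing $\|z-x^*\|$. Which norm should be used for a given $\rho$? Rice and White [15] studied this question experimentally. Egger [5] asked for a norm whose BAs are the maximum likelihood estimates for all subspaces at once. Under smoothness and monotonicity assumptions, he showed that only the densities $\beta e^{-|w|^p/\alpha}$, which are paired with the $\ell^p$ norms, admit one. For other densities, and the Cauchy density in particular, he concluded that the choice must rest on other grounds. We keep his requirement that one norm serve all subspaces, and judge the norm by the accuracy of its BAs.

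Throughout, $\rho$ is symmetric, and no other regularity is assumed unless stated. Its variance is $\sigma^2\le\infty$. Its Fisher information is $I=4\int((\sqrt\rho)')^2$, with $I=\infty$ if $\sqrt\rho$ has no square integrable weak derivative. The Euclidean norm is written $|x|$.

We measure errors by a quantile, so that heavy tails are not excluded from the outset. For a random variable $Y$, let $q(Y)$ be the least $t\ge0$ with $P(|Y|>t)\le1/20$. The best accuracy with which a functional $\langle v,x\rangle$ can be estimated is
$$e(K,v)=\inf_T\ \sup_{x\in K}\ q\big(T(x+\varepsilon)-\langle v,x\rangle\big),$$
where $T$ ranges over all estimates, possibly randomized. For $L\ge1$, a norm on $\mathbf R^n$ has *loss at most* $L$ if, for each subspace $K$, there is a measurable choice $x^*(z)$ of BA such that
$$q\big(\langle v,x^*(x+\varepsilon)-x\rangle\big)\le L\,e(K,v)\qquad\text{for all }x\in K,\ v\in\mathbf R^n .$$
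Let $L_n(\rho)$ be the infimum of such $L$ over all norms on $\mathbf R^n$. The norms need not be smooth, symmetric, or built from a sum over the coordinates. Theorem 2 finds the order of $L_n(\rho)$ when $I<\infty$ and the tails vary regularly with index between $-2$ and $0$. Theorem 3 characterizes the densities for which $L_n(\rho)$ is bounded.

Earlier results on accuracy restrict the subspace, the fitting criterion, or both. The Gauss–Markov theorem compares least squares only with linear estimates, and exact optimality of the sample mean characterizes the normal law [11]. When $\dim K$ is fixed and no observation has large leverage, criteria adapted to $\rho$ do very well. Examples are the rank dispersions of Jaeckel [10] and the optimal convex losses of Feng, Kao, Xu and Samworth [7], whose efficiency for Cauchy errors exceeds $0.87$. Bean, Bickel, El Karoui and Yu [1] found the best coordinatewise convex loss for log-concave errors and Gaussian designs of proportional dimension. Maximum likelihood can be inefficient when there are many nuisance parameters [14], and Yi and Neykov [17] showed that uniform approximation can be suboptimal even for uniform errors. The lower bounds below apply to every norm.

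We begin with an example showing that agreement with maximum likelihood does not ensure accuracy.

EXAMPLE 1. Let $\rho(w)=e^{-|w|}/2$, which is paired with $\ell^1$, and let $K$ be the hyperplane $x_1+\dots+x_{n-1}+2x_n=0$. The BA in $\ell^1$ alters only the last coordinate of $z$, so $x_n^*=-(z_1+\dots+z_{n-1})/2$. Its error is of order $\sqrt n$. The unsmoothed observation $z_n$ has an error of order $1$.

Hyperplanes restrict every norm in a similar way. Call $(r,u)$ a *dual pair* if $\langle u,r\rangle=\|r\|\,\|u\|_*>0$, where $\|\cdot\|_*$ is the dual norm. By the Hahn–Banach theorem, a nonzero residual $r=z-x^*$ forms a dual pair with some $u\in K^\perp$. Put $s(v)=q(\langle v,\varepsilon\rangle)$, and let $s_0(u)$ be the least $t\ge0$ with $P(|\langle u,\varepsilon\rangle|>t)\le1/10$. From now on $x^*$ means $x^*(\varepsilon)$.

LEMMA 1. *If a norm has loss at most $L$, then for every dual pair $(r,u)$ and every $v$,*
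$$|\langle v,r\rangle|\,s_0(u)\le 2L\,s(v)\,\langle u,r\rangle. \tag{1}$$

PROOF. Suppose first that $\|\cdot\|_*$ is differentiable at $u$. Then the BA to $\varepsilon$ from $K=u^\perp$ is unique, and equals $\varepsilon-\langle u,\varepsilon\rangle r/\langle u,r\rangle$. Hence
$$\frac{\langle v,r\rangle}{\langle u,r\rangle}\,\langle u,\varepsilon\rangle=\langle v,\varepsilon\rangle-\langle v,x^*\rangle .$$
The estimate $\langle v,z\rangle$ shows that $e(K,v)\le s(v)$. So the right side exceeds $(1+L)s(v)$ in modulus with probability at most $1/10$, which gives (1).

For general $u$, the vectors $r$ of norm one paired with $u$ form the subdifferential of $\|\cdot\|_*$ at $u$. This is the closed convex hull of the limits of gradients at points tending to $u$ [16, Theorem 25.6]. The function $s_0$ is lower semicontinuous, and for fixed $u$ and $v$ the inequality (1) defines a closed convex set of vectors $r$. The general case follows. □

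To bound $s_0$ from below, condition on the $|\varepsilon_i|$. The Paley–Zygmund inequality for random signs shows that $\langle u,\varepsilon\rangle^2\ge\frac14\sum u_i^2\varepsilon_i^2$ with conditional probability at least $3/16$. Since $\frac35\cdot\frac3{16}>\frac1{10}$,
$$P\Big(\sum u_i^2\varepsilon_i^2>\lambda^2\Big)\ge\frac35\quad\text{implies}\quad s_0(u)\ge\frac\lambda2. \tag{2}$$

THEOREM 1. *Suppose that $\sigma<\infty$.*

(a) *If $I<\infty$, the Euclidean norm has loss at most $9\sigma\sqrt I$.*

(b) *If a norm on $\mathbf R^n$ has loss at most $L$, then a multiple of it satisfies $|x|\le\|x\|\le CL|x|$, where $C$ depends only on $\rho$.*

PROOF. (a) Let $v_K$ be the orthogonal projection of $v$ onto $K$. We may assume that $v_K\ne0$. We use the Hellinger distance $(\int(\sqrt p-\sqrt{p'})^2)^{1/2}$, which dominates the total variation distance. Between the laws of $\varepsilon$ and $x+\varepsilon$ it is at most $|x|\sqrt I/2$. For $x=v_K/(|v_K|\sqrt I)$ this is $1/2$, so the two laws cannot give probability $19/20$ to disjoint events. Therefore
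$$e(K,v)\ge |v_K|/(2\sqrt I). \tag{3}$$
This bound does not use $\sigma<\infty$. The least squares error is $\langle v_K,\varepsilon\rangle$, and $s(v_K)\le\sqrt{20}\,\sigma|v_K|$ by Chebyshev's inequality.

(b) Choose $\omega>0$ with $P(|\varepsilon_1|\le\omega)\le1/5$. By Markov's inequality, with probability at least $3/5$ the indices with $|\varepsilon_i|\le\omega$ carry less than half of $\sum u_i^2$. So (2) gives $s_0(u)\ge\omega|u|/3$. Taking $v=r$ in (1) and using $s(r)\le5\sigma|r|$, we get
$$|r|\,|u|\le A\langle u,r\rangle,\qquad A=30L\sigma/\omega,$$
for every dual pair.

Scale the norm so that its minimum on the Euclidean unit sphere is $1$, attained at $r_0$. Let its maximum be $R$, attained at $r_1$, with the sign chosen so that $\langle r_0,r_1\rangle\ge0$. The unit ball contains the Euclidean ball of radius $1/R$, and their boundaries touch at $r_1/R$. Hence $\langle r_1,y\rangle\le1/R$ whenever $\|y\|\le1$.

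Choose $\lambda>0$ so that $r=r_0/2+\lambda r_1$ has norm one. Then $\lambda\le1/R$ and $|r|\ge1/2$. Let $(r,u)$ be a dual pair with $|u|=1$. Since $\langle u,r_0\rangle\le\langle u,r\rangle$, we have $\langle u,r\rangle\le\langle u,r\rangle/2+\lambda$. Thus $1/2\le|r|\le A\langle u,r\rangle\le2A/R$, and $R\le4A$. □

REMARKS. For the $\ell^p$ norm, $R=n^{|1/p-1/2|}$. So for $p\ne2$ this norm loses a power of $n$ under every symmetric density of finite variance, including the one with which it is paired. For $1\le p<\infty$, least squares has bounded loss under that same density.

We turn to heavy tails, where least squares does badly and a robust norm might be expected to do better. First we pass from functionals to vectors. Call an estimate *equivariant* if the law of its error does not depend on the unknown vector.

LEMMA 2. *Suppose that a norm has loss at most $L$ and that $T:K\to\mathbf R^d$ is linear. If $Tx$ has an equivariant estimate whose error $Y$ satisfies $P(|Y|>\tau)\le1/100$, then*
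$$P(|Tx^*|\le40L\tau)\ge2/3 .$$

PROOF. Let $g$ be an independent standard normal vector in $\mathbf R^d$. Then $P(|\langle g,Y\rangle|>4\tau)\le0.0101$. By Markov's inequality, outside a set of $g$ of probability at most $0.202$ the functional $\langle g,Tx\rangle$ can be estimated with accuracy $4\tau$. Hence
$$P(|\langle g,Tx^*\rangle|>4L\tau)\le0.202+0.05 .$$
Given $|Tx^*|>40L\tau$, the event on the left has probability at least $0.9$. Finally, $0.252/0.9<1/3$. □

Let $b_n$ be the least number with $P(|\varepsilon|>b_n)=1/40$ for $\varepsilon\in\mathbf R^n$. By symmetry and exchangeability,
$$E\big(\langle v,\varepsilon\rangle^2/|\varepsilon|^2\big)=|v|^2/n. \tag{4}$$
Since $1/49+1/40<1/20$, it follows that
$$s(v)\le7|v|\,b_n/\sqrt n. \tag{5}$$
In the other direction, (2) and $1-(39/40)^{40}>3/5$ show that
$$s_0(u)\ge\lambda b_k/2\quad\text{if at least $40k$ coordinates of $u$ have modulus at least $\lambda$.} \tag{6}$$

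The next lemma uses Kashin's theorem [12] in its probabilistic form. For each $\theta\in(0,1)$ there is $\kappa=\kappa(\theta)>0$ such that, with probability tending to one, a uniformly random subspace of dimension at most $(1-\theta)n$ satisfies $\|y\|_1\ge\kappa\sqrt n\,|y|$ for all its vectors $y$. By the Cauchy–Schwarz inequality, such a vector has
$$\text{at least $\kappa^2n/4$ coordinates of modulus at least $\kappa|y|/(2\sqrt n)$.} \tag{7}$$
The use of spread-out subspaces to correct gross errors is familiar from [4].

LEMMA 3. *There are absolute constants $C_0$ and $M\in\mathbf N$ with the following property. Let $0<\theta\le1/2$. For all large $n$ there is a subspace $K$ of codimension $\lfloor\theta n\rfloor$ such that, for every norm with loss at most $L$,*

(a) *$P(|x^*|\le CL\sqrt n)\ge2/3$, where $C$ depends only on $\theta$ and $\rho$;*

(b) *the residual $r=\varepsilon-x^*$ satisfies, for all $\varepsilon$ and all $v$,*
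$$|\langle v,r\rangle|\le C_0L\,s(v)\sqrt n\,|\Pi\varepsilon|\big/b_{\lfloor n/M\rfloor},$$
*where $\Pi$ is the orthogonal projection onto $K^\perp$.*

PROOF. Choose $K$ so that (7) holds on $K^\perp$ with the absolute constant $\kappa_0=\kappa(1/2)$, and on $K$ with $\kappa=\kappa(\theta/2)$.

(a) Take $\omega$ with $P(|\varepsilon_1|>\omega)\le\kappa^2/800$. Call $y\in K$ consistent with $z$ if fewer than $\kappa^2n/8$ coordinates of $z-y$ exceed $\omega$ in modulus. The true vector is consistent with probability at least $0.99$. By (7), two consistent vectors are within $4\omega\sqrt n/\kappa$ of each other.

Choose measurably a vector consistent with $\Pi z$, or $0$ if there is none, and add $z-\Pi z$. This estimate is equivariant, and it is consistent with $z$ whenever the true vector is. Apply Lemma 2 with $T$ the identity.

(b) Let $M=\lceil160/\kappa_0^2\rceil$. If $r\ne0$, take a dual pair $(r,u)$ with $u\in K^\perp$. By (6) and (7),
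$$s_0(u)\ge\kappa_0|u|\,b_{\lfloor n/M\rfloor}/(4\sqrt n).$$
Also $\langle u,r\rangle=\langle u,\varepsilon\rangle\le|u|\,|\Pi\varepsilon|$. Now apply (1). □

Part (a) says that an accurate BA leaves a gross error in the residual. Part (b) says that a norm which is accurate on hyperplanes cannot leave it there. Together they give a sharp bound.

THEOREM 2. *Suppose that $I<\infty$ and that $P(|\varepsilon_1|>w)$ varies regularly at infinity with index $-\alpha$, where $0<\alpha<2$. Let $P(|\varepsilon_1|>a_n)=1/n$. Then there are positive constants $c$ and $C$, depending only on $\rho$, such that for all large $n$*
$$c\,a_n/\sqrt n\ \le\ L_n(\rho)\ \le\ C\,a_n/\sqrt n ,$$
*and the Euclidean norm achieves the upper bound. In particular, for the Cauchy density $L_n(\rho)$ has exact order $\sqrt n$.*

PROOF. The sequence $a_n$ varies regularly with index $1/\alpha$. Both $\|\varepsilon\|_\infty/a_n$ and $|\varepsilon|^2/a_n^2$ converge in law to positive finite random variables [6, VIII.8 and XIII.6]. Hence $b_n$ and $b_{\lfloor n/M\rfloor}$ are both of order $a_n$. The upper bound now follows from (3) and (5).

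Let a norm have loss at most $L$, and take $K$ from Lemma 3 with $\theta=1/2$. With probability $39/40$ we have $|\varepsilon|\le b_n$. Part (b), applied to the coordinate vectors $v$, then gives $\|r\|_\infty\le C'L\sqrt n$. For a small $c'>0$ we also have $\|\varepsilon\|_\infty\ge c'a_n$ with probability at least $9/10$. These two events meet the event in part (a), and on the intersection
$$c'a_n\le\|\varepsilon\|_\infty\le\|r\|_\infty+|x^*|\le C''L\sqrt n .\qquad\square$$

There remain the densities with finite variance and infinite information, such as the uniform density. Theorem 1 does not exclude a compromise like $|x|+\|x\|_\infty$, which is equivalent to the Euclidean norm but is sensitive to the ends of the support.

To exclude all such norms we use high leverage, a well-known weakness of convex fitting [9]. A norm equivalent to the Euclidean norm must grow as noisy coordinates are added, so some block of coordinates contributes its full share. We give that block high leverage. The BA then moves to fit the block, although the other observations determine the parameters much more accurately.

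Let $\rho_t$ be the density of $\varepsilon_1+t\gamma$, where $\gamma$ is an independent standard normal variable, and let $I_t$ be its Fisher information. This smoothed information is used for location problems in [8]. We need the standard facts that $0<I_t\le t^{-2}$, that $I_t$ is nonincreasing, and that $I_t\to I$ as $t\to0$. For $\sigma<\infty$ put
$$Q=\sigma\sqrt{I_t},\qquad \tau=tQ^{-1/8}.$$
Call $t$ *admissible* if $I_{t/2}\le5I_t$ and $Q\ge Q_0$, where $Q_0$ is a large absolute constant fixed in the next proof.

LEMMA 4. *Let $\sigma<\infty$ and let $t$ be admissible. Let $j$ be an integer with $jt^2I_t\ge Q^{1/2}$, let $d$ be even, and put $m=jd$. Let $G$ be an $m\times d$ matrix of independent standard normal entries. With probability at least $0.96$, the matrix $G$ admits an equivariant estimate of $h\in\mathbf R^d$ from $z=Gh+\varepsilon$ whose error exceeds $\tau$ in length with probability at most $1/100$.*

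PROOF. By Markov's inequality, it suffices to bound the failure probability, averaged over $G$, by $4\cdot10^{-4}$. Note that $j\ge Q^{1/2}\ge12$ if $Q_0\ge144$.

Let $\tilde h$ be the least squares estimate from the first $m/2$ rows. The formula for the mean of an inverse Wishart matrix gives
$$E|\tilde h-h|^2=\sigma^2d/(m/2-d-1)\le3\sigma^2/j .$$
So $\eta=h-\tilde h$ lies in the ball of radius $100\sigma/\sqrt j$, except with probability at most $3\cdot10^{-4}$. Condition on the first half of the data, and suppose that $\eta$ lies in this ball.

For each remaining row $G_i$, form $y_i=z_i-\langle G_i,\tilde h\rangle+(t/2)\gamma_i$ with fresh standard normal variables $\gamma_i$. The pairs $(G_i,y_i)$ are independent with a common law $P_\eta$. Under this law, $y_i-\langle G_i,\eta\rangle$ is independent of $G_i$ and has density $f=\rho_{t/2}$.

Put $\varphi=\sqrt f$, and let $\nu$ be the probability measure with density proportional to $|\hat\varphi|^2$. By Plancherel's theorem, the Hellinger distance between $P_\e$$_{\!}$ and $P_{\eta'}$ is $H(|\eta-\eta'|)$, where
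$$H(w)^2=2\int(1-e^{-w^2\xi^2/2})\,d\nu(\xi).$$
Thus $H$ is increasing, and $H(w)^2\le w^2I_{t/2}/4\le5w^2I_t/4$.

For a lower bound, let $f_w(y)=Ef(y+w\gamma)$ and $\varphi_\pm=\varphi(y\pm w\gamma)$. Then $wf_w'(y)=\frac12E[\gamma(\varphi_+^2-\varphi_-^2)]$ and $E(\varphi_++\varphi_-)^2\le4f_w(y)$. The Cauchy–Schwarz inequality gives
$$w^2\int\frac{(f_w')^2}{f_w}\le E\Big[\gamma^2\!\int(\varphi_+-\varphi_-)^2dy\Big]=2\int E\big[\gamma^2(1-\cos2w\xi\gamma)\big]\,d\nu(\xi)\le18H(w)^2 .$$
The last step uses $E[\gamma^2(1-\cos2a\gamma)]\le\min(6a^2,2)\le18(1-e^{-a^2/2})$. For $w=\tau/2$ the information of $f_w$ is at least $I_t$. Consequently
$$H(\tau/2)^2\ge\tau^2I_t/72,\qquad H(\tau/30)\le H(\tau/2)/3 .$$

Take a $(\tau/30)$-net of the ball. Since $\sigma/(\tau\sqrt j)\le Q$, it can be chosen with at most $(1+6000Q)^d$ points. We use the tests of Le Cam [13, §16.4] and Birgé [2]. For two laws at Hellinger distance $H$, there is a test on $k$ independent observations that errs with probability at most $e^{-kH^2/18}$ whenever the true law is within $H/3$ of one of the two.

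Test every pair of net points at distance at least $\tau/2$. Let $\hat\eta$ be a point that wins all its tests, or $0$ if there is none. Since $j\tau^2I_t\ge Q^{1/4}$, the net point nearest to $\eta$ loses some test with probability at most
$$(1+6000Q)^d\exp(-dQ^{1/4}/2592).$$
Fix $Q_0$ so that this is at most $10^{-4}$. If the nearest point loses no test, then $\hat\eta$ is within $\tau/2$ of it, and so within $\tau$ of $\eta$. The estimate $\tilde h+\hat\eta$ is equivariant for each $G$ whose first $m/2$ rows have full rank. □

LEMMA 5. *Let $\sigma<\infty$ and let $t$ be admissible. Suppose that a norm on $\mathbf R^n$ has loss at most $L$ and satisfies $|x|\le\|x\|\le R|x|$, with $R$ an integer. Put*
$$j_0=\lceil Q^{1/2}/(t^2I_t)\rceil,\qquad j_1=16R^2j_0 .$$
*Suppose that there is an even $d$ with $j_1d\le n$ such that independent error vectors $\varepsilon,\varepsilon'$ of length $j_1d$ satisfy*
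$$E|\varepsilon|\ge\tfrac12\sigma\sqrt{j_1d},\qquad R^2\big(t^2+E\|\varepsilon-\varepsilon'\|_\infty^2\big)\le10^{-7}\sigma^2d/j_1. \tag{8}$$
*Then $Q^{1/8}\le CL^2R^3$, where $C$ is absolute.*

PROOF. Since $t^2I_t\le1$,
$$Q^{1/2}\le jt^2I_t\le32R^2Q^{1/2}\qquad(j_0\le j\le j_1). \tag{9}$$
For a set $S$ of coordinates, define a norm on $\mathbf R^S$ by $N_S(y)=\min\{\|x\|:x_S=y\}$. Then $|y|\le N_S(y)\le R|y|$. The gradient $u^S$ of $N_S$ at $\varepsilon_S$ exists almost surely, and $|u^S|\le R$.

Divide the first $j_1d$ coordinates into $j_1$ blocks of size $d$. Starting from their union, repeatedly delete from the current set $S$ a block $A$ for which $E|u^S_A|^2$ is least. Let $S_j$ be the set obtained when $j$ blocks remain, and let $\mu_j=EN_{S_j}(\varepsilon_{S_j})$. By (8),
$$\mu_{j_1}-\mu_{j_0}\ge\tfrac12\sigma\sqrt{j_1d}-R\sigma\sqrt{j_0d}=\tfrac14\sigma\sqrt{j_1d}.$$
Since $\sum_{j<j_1}j^{-1/2}<2\sqrt{j_1}$, there is a $j$ with $j_0\le j<j_1$ such that
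$$\mu_{j+1}-\mu_j\ge\delta/8,\qquad\text{where }\delta=\sigma\sqrt{d/j}.$$
Write $B=S_j$, $A=S_{j+1}\setminus B$, $m=jd$, $F=N_{B\cup A}$, $u=u^{B\cup A}$ and $F_0=F(\varepsilon_B,\varepsilon_A)$. By construction, $E|u_A|^2\le R^2/j$.

Let $G$ be a standard normal $m\times d$ matrix independent of $\varepsilon$, and put $\beta=400L\sigma\sqrt d/t$. Let $w$ be the shortest vector in $\mathbf R^A$ with
$$F(\varepsilon_B,\varepsilon_A-w)=N_B(\varepsilon_B).$$
We show that the following five events occur together with positive probability.

(i) *$F_0-N_B(\varepsilon_B)\ge\delta/8-\delta/100$.* The Efron–Stein inequality [3, Theorem 3.1] bounds the variance of a function of independent variables by the expected sum of its squared decreases when one variable at a time is resampled. By convexity, for $S=B$ and for $S=B\cup A$,
$$\operatorname{Var}N_S(\varepsilon_S)\le E\sum_{i\in S}(u^S_i)^2(\varepsilon_i-\varepsilon_i')^2\le10^{-7}\delta^2 .$$
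Each of the two norms is therefore within $\delta/200$ of its mean, except with probability at most $0.004$. So (i) fails with probability at most $0.008$.

(ii) *$|u_A|\le4R/\sqrt j$ and $|G^Tu_B|\le10R\sqrt d$.* By Markov's inequality, this fails with probability at most $1/16+1/100$.

(iii) *$|w|\le\beta t$.* Apply Lemma 2 to $K=\{x:x_B=0\}$ and $Tx=x_A$. The estimate $z_A$ has error at most $10\sigma\sqrt d$ with probability at least $0.99$. Any BA from $K$ satisfies $F(\varepsilon_B,\varepsilon_A-x_A^*)=N_B(\varepsilon_B)$, so $|w|\le|x_A^*|$. Thus (iii) fails with probability at most $1/3$.

(iv) *$F(\varepsilon_B-Gw/\beta,\varepsilon_A)\le F_0+16Rt^2\sqrt{mI_t}+\delta/200$.* Let $g$ be an independent standard normal vector in $\mathbf R^B$, and let $y=(\varepsilon_B-tg,\varepsilon_A)$. Convexity gives
$$F(y)-F_0\le-t\langle\nabla_BF(y),g\rangle .$$
Moreover $E(g_i\mid y)=t\rho_t'(y_i)/\rho_t(y_i)$, which has second moment $t^2I_t$. Conditioning on $y$ and applying the Cauchy–Schwarz inequality, we obtain
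$$E\big(F(y)-F_0\big)\le Rt^2\sqrt{mI_t}.$$
The variable $D=E(F(y)\mid\varepsilon)-F_0$ is nonnegative by Jensen's inequality. Hence $D\le16Rt^2\sqrt{mI_t}$, except with probability at most $1/16$.

Given $\varepsilon$, the vector $Gw/\beta$ has the law of $\lambda g$, where $\lambda=|w|/\beta\le t$ on (iii). The conditional mean of $F(\varepsilon_B-\lambda g,\varepsilon_A)$ is even and convex in $\lambda$, so it is at most $F_0+D$. The conditional variance is at most $R^2t^2\le10^{-7}\delta^2$, by the Gaussian Poincaré inequality. So the probability that (iii) holds and (iv) fails is at most $1/16+0.004$.

(v) *The function $\Phi(h)=F(\varepsilon_B-Gh,\varepsilon_A-\beta h)$ has a minimizer with $|h|\le40L\tau$.* Let
$$K=\{x:\ x_B=Gh\text{ and }x_A=\beta h\text{ for some }h\},\qquad Tx=x_A/\beta .$$
If $x^*$ is a BA from $K$, then $Tx^*$ minimizes $\Phi$. By (9) and Lemmas 4 and 2, the event (v) has probability at least $0.96\cdot\frac23=0.64$.

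The failure probabilities sum to less than $0.85$. Fix an outcome in all five events. By convexity, (i) and (iv),
$$\Phi\Big(\frac{w}{2\beta}\Big)\le\frac12F(\varepsilon_B,\varepsilon_A-w)+\frac12F\Big(\varepsilon_B-\frac{Gw}{\beta},\varepsilon_A\Big)\le F_0-\frac{\delta}{20}+8Rt^2\sqrt{mI_t}.$$
On the other hand, $\Phi(h)\ge F_0-\langle G^Tu_B+\beta u_A,h\rangle$ for every $h$. By (ii) and (v),
$$\min\Phi\ge F_0-40L\tau\big(10R\sqrt d+4R\beta/\sqrt j\big).$$
Comparing the two bounds and dividing by $\delta$, we find
$$\frac1{20}\le\frac{8R\,jt^2I_t}{Q}+400LR\,\frac{\tau\sqrt j}{\sigma}+64000L^2R\,\frac\tau t .$$
By (9), the first term is at most $256R^3Q^{-1/2}$. In the second term, $\tau\sqrt j/\sigma\le\sqrt{jt^2I_t}/Q\le6RQ^{-3/4}$. Since $\tau/t=Q^{-1/8}$, the lemma follows. □

We can now give the counterpart of Egger's characterization.

THEOREM 3. *For a symmetric density $\rho$, the following are equivalent.*

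(1) *There are norms on $\mathbf R^n$, $n=1,2,\dots$, whose losses are bounded.*

(2) *The Euclidean norms have bounded losses.*

(3) *The variance and the Fisher information of $\rho$ are finite.*

*Any norms as in* (1) *are, after rescaling, equivalent to the Euclidean norms uniformly in $n$.*

PROOF. By Theorem 1(a), condition (3) implies condition (2), which implies condition (1). Suppose then that for every $n$ there is a norm with loss at most $L$.

Assume that $\sigma=\infty$. In $\mathbf R^{40k}$ take a dual pair $(r,u)$ with $u=(1,\dots,1)$. Let $v$ be a coordinate vector with $|\langle v,r\rangle|=\|r\|_\infty$. Since $\langle u,r\rangle\le40k\|r\|_\infty$, Lemma 1 and (6) give $b_k=O(k)$. Hence $b_{Mk}\le2Mb_k$ for infinitely many $k$.

For such $k$, put $n=Mk$. Lemma 3(b) with $v=r$, together with (5), gives
$$|r|\le C_1L\,|\Pi\varepsilon| ,$$
where $C_1\ge1$ is absolute. In particular $C_1$ does not depend on $\theta$, so we may take $\theta=1/(40C_1^2L^2)$.

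By (4), $|\Pi\varepsilon|^2\le10\theta|\varepsilon|^2$ with probability at least $9/10$. On this event $|r|\le|\varepsilon|/2$, and so $|x^*|\ge|\varepsilon|/2$. But $|\varepsilon|/\sqrt n\to\infty$ in probability, because $\sigma=\infty$. This contradicts Lemma 3(a).

Thus $\sigma<\infty$. By Theorem 1(b), the norms can be rescaled so that $|x|\le\|x\|\le R|x|$, with an integer $R$ independent of $n$. This proves the last assertion.

Finally, assume that $I=\infty$. Since $I_t\le t^{-2}$, there are arbitrarily small $t$ with $I_{t/2}\le5I_t$. So there are admissible $t$ with $Q$ arbitrarily large. Fix any of them. The first condition in (8) holds for large $d$ by the law of large numbers. So does the second, because the expected maximum of $k$ identically distributed integrable variables is $o(k)$. Lemma 5, with $n=j_1d$, therefore bounds $Q$ in terms of $L$ and $R$ alone. This is a contradiction. □

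EXAMPLE 2. Let $\rho$ be uniform on $[-1,1]$. Then $tI_t$ has a positive finite limit as $t\to0$. So all small $t$ are admissible, and $Q$ is of order $t^{-1/2}$.

Suppose that a norm on $\mathbf R^n$ has loss at most $L$. By Theorem 1 we may take $R=O(L)$. If $t=cL^{-80}$ with $c$ a small absolute constant, the conclusion of Lemma 5 is false. Here $j_1=O(L^{102})$, and since the errors are bounded, (8) holds for some even $d=O(L^{104})$. The hypothesis that fails must be $j_1d\le n$. Hence $n=O(L^{206})$, and every norm loses a power of $n$. We have not tried to optimize this exponent, and we do not know the exact order of $L_n(\rho)$ for uniform errors.

Thus, for symmetric errors, if one norm is to give nearly best estimates on all subspaces, then least squares already does so. For Cauchy errors no norm does, and none improves on the order of the worst-case loss of least squares. The subspaces that force these conclusions have dimensions growing with $n$, so there is no conflict with the gains available in a fixed problem. The proofs also use the homogeneity of a norm. They leave open whether some inhomogeneous convex criterion has bounded loss for uniform errors.

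## REFERENCES

1. D. Bean, P.J. Bickel, N. El Karoui and B. Yu, *Optimal M-estimation in high-dimensional regression,* Proc. Natl. Acad. Sci. USA **110** (2013), 14563–14568.

2. L. Birgé, *Approximation dans les espaces métriques et théorie de l'estimation,* Z. Wahrsch. Verw. Gebiete **65** (1983), 181–237.

3. S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities,* Oxford University Press, Oxford, 2013.

4. E.J. Candès and T. Tao, *Decoding by linear programming,* IEEE Trans. Inform. Theory **51** (2005), 4203–4215.

5. A. Egger, *Maximum likelihood and best approximations,* Rocky Mountain J. Math. **20** (1990), no. 1.

6. W. Feller, *An Introduction to Probability Theory and Its Applications,* Vol. II, 2nd ed., Wiley, New York, 1971.

7. O.Y. Feng, Y.-C. Kao, M. Xu and R.J. Samworth, *Optimal convex M-estimation via score matching,* arXiv:2403.16688.

8. S. Gupta, J.C.H. Lee, E. Price and P. Valiant, *Finite-sample maximum likelihood estimation of location,* Advances in Neural Information Processing Systems **35** (2022).

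9. P.J. Huber, *Robust Statistics,* Wiley, New York, 1981.

10. L.A. Jaeckel, *Estimating regression coefficients by minimizing the dispersion of the residuals,* Ann. Math. Statist. **43** (1972), 1449–1458.

11. A.M. Kagan, Yu.V. Linnik and C.R. Rao, *Characterization Problems in Mathematical Statistics,* Wiley, New York, 1973.

12. B.S. Kashin, *Diameters of some finite-dimensional sets and classes of smooth functions,* Izv. Akad. Nauk SSSR Ser. Mat. **41** (1977), 334–351. For the form used here, see G. Pisier, *The Volume of Convex Bodies and Banach Space Geometry,* Cambridge University Press, Cambridge, 1989, Chapter 6.

13. L. Le Cam, *Asymptotic Methods in Statistical Decision Theory,* Springer, New York, 1986.

14. J. Neyman and E.L. Scott, *Consistent estimates based on partially consistent observations,* Econometrica **16** (1948), 1–32.

15. J.R. Rice and J.S. White, *Norms for smoothing and estimation,* SIAM Rev. **6** (1964), 243–256.

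16. R.T. Rockafellar, *Convex Analysis,* Princeton University Press, Princeton, 1970.

17. Y. Yi and M. Neykov, *Non-asymptotic bounds for the $\ell_\infty$ estimator in linear regression with uniform noise,* arXiv:2108.07630.
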